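\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{Correlated bandits:\\ A short proof of the successive rejects bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a correlated bandit, a learner samples pairs of arms in order to find the arm
that predicts the others with the least mean-squared error (MSE). Boda and
Prashanth bounded the error probability of a successive rejects algorithm for
this problem through a chain of concentration bounds for sample variances,
standard deviations and correlation coefficients. We replace this chain by a
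one-line identity, which reduces the error of their MSE estimator to the errors
of ordinary sample averages. The resulting proof is self-contained, covers
sub-Gaussian arms, and improves the factor $K^5$ in their exponent to $K^2$,
where $K$ is the number of arms. We also obtain their lower bound from a
comparison of just two problem instances.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that only one of $K$ correlated quantities can be monitored, and that
the others must be predicted from it. \citet{boda2019} posed the choice of this
quantity as a bandit problem. The learner observes one pair of arms in each of
$n$ rounds and then names an arm $\hat A_n$, hoping to find the arm $i^*$ with
the smallest total MSE. Their main theorem (Theorem~2 there) states that a
successive rejects (SR) algorithm satisfies
\begin{align}
\P(\hat A_n\ne i^*)\le 84K^3\exp\left(-\frac{l^2}{cK^5}\,
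\frac{n-\binom K2}{C(K)H_2}\right). \label{eq:original}
\end{align}
Here the variances lie in $[l,1]$, the constant $c$ is universal, $C(K)$
normalizes the phase lengths, and $H_2$ measures the hardness of the instance.

The work behind \eqref{eq:original} lies in showing that the MSE estimate
concentrates. There are two obstacles:\\
(i) The estimate contains sample correlation coefficients, whose denominators
are random and involve square roots.\\
(ii) The arms are only assumed to be sub-Gaussian, so the exact distribution of
the estimate is not available.

This paper makes three contributions.

First, we show that no concentration bound for the sample correlation
$\hat\rho$ is needed. Take two arms with correlation $\rho$, scaled to have unit
variance. If $u,v$ are their sample variances and $w$ is their sample
covariance, then $w^2=uv\hat\rho^2$, and therefore
\begin{align}
v(1-\hat\rho^2)-(1-\rho^2)=(v-1)+(\rho^2-w^2)+(u-1)\,v\hat\rho^2 .
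\label{eq:identity}
\end{align}
The left side is the error in one term of the MSE estimate. On the right side,
$\hat\rho$ appears only as a multiplier of the small quantity $u-1$, so it is
enough to know that $|\hat\rho|\le1$. Since $u,v,w$ are averages of i.i.d.\
terms, a single Chernoff bound controls all three.

Second, we deduce \eqref{eq:original} for the same estimator and algorithm, with
$K^2$ in place of $K^5$ and with explicit constants. The same argument gives the
bound for uniform sampling.

Third, we give a short proof of the lower bound of \citet{boda2019}. Their proof
follows \citet{carpentier2016}, using $K-1$ problem transformations and the
concentration of empirical divergences. We observe that one transformation
suffices, so that the classical two-point method applies.

The closest related work is by \citet{ghosh2022}, who study subsets of Gaussian
arms in a fixed-confidence setting. Their regression argument is the simplest
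earlier route to MSE concentration that we know. It uses the Gaussian conditional
distribution to set up a linear model, writes the residual through a
least-squares projection, identifies the law of the resulting quadratic form as
chi-squared, and applies a tail bound. For Gaussian arms and a rescaled
estimator, this already gives a concentration bound with the factor $K^2$ and no
dependence on $l$. Identity \eqref{eq:identity} takes the place of every step
before the tail bound. These are the steps that need Gaussianity, which is why
our proof also covers sub-Gaussian arms.

Our remaining ingredients are standard. The Chernoff bound is a version of
Lemma~1 of \citet{ravikumar2011}. The elimination argument is due to
\citet{audibert2010}, and we phrase it through a single good event, as in
\citet{bubeck2013}. General elimination schedules were considered by
\citet{tranthanh2014} and \citet{shahrampour2017}. We prove both ingredients in
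full.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:estimation} states
the concentration bound. Sections~\ref{sec:uniform} and~\ref{sec:sr} treat
uniform sampling and SR, and Section~\ref{sec:lb} treats the lower bound. All
proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions}
concludes.

\section{Model}
\label{sec:model}
There are $K\ge3$ zero-mean arms $X_1,\ldots,X_K$, with variances $\sigma_i^2>0$
and correlation coefficients $\rho_{ij}$. The best linear prediction of all the
arms from arm $i$ has MSE
\[
\cE_i=\sum_{j\ne i}\sigma_j^2(1-\rho_{ij}^2).
\]
In each of $n$ rounds, the learner selects a pair of distinct arms and receives
a fresh sample from their bivariate distribution. It then recommends an arm
$\hat A_n$. We assume that $\cE_i$ has a unique minimizer $i^*$, since the upper
bounds are vacuous otherwise. The gaps are $\Delta_i=\cE_i-\cE_{i^*}$. We order
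those of the suboptimal arms as $\Delta_{(2)}\le\cdots\le\Delta_{(K)}$, and set
$\Delta_{(1)}=\Delta_{(2)}$.

A random variable $X$ is \emph{$\sigma$-sub-Gaussian} if
$\E e^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We assume
that each arm is sub-Gaussian, and fix $\kappa\ge1$ and $V$ such that
\begin{align}
X_i/\sigma_i\text{ is $\sqrt\kappa$-sub-Gaussian for every $i$},
\qquad\text{and}\qquad \sum_{i=1}^K\sigma_i^2\le V. \label{eq:assumption}
\end{align}
The algorithms do not use $\kappa$ or $V$. Note that $\Delta_i\le\cE_i\le V$.

\citet{boda2019} take $l=\min_i\sigma_i^2$ and assume $\sigma_i^2\le1$. In their
analysis, the sub-Gaussian parameter of an arm is its standard deviation, as it
is for Gaussian arms. This is the case $\kappa=1$, $V=K$ of
\eqref{eq:assumption}. If the arms are merely $1$-sub-Gaussian, we can take
$\kappa=1/l$ instead. In either case,
\begin{align}
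\kappa V\le K/l, \label{eq:translate}
\end{align}
and this inequality converts our bounds into their notation.

\section{MSE Estimation}
\label{sec:estimation}
Given $t$ i.i.d.\ samples of the pair $(i,j)$, let a bar denote the average over
these samples, and put
\[
\hat\sigma_i^2=\overline{X_i^2},\qquad
\hat\sigma_j^2=\overline{X_j^2},\qquad
\hat\rho_{ij}=\frac{\overline{X_iX_j}}{\hat\sigma_i\hat\sigma_j}.
\]
\citet{boda2019} write $\hat\rho_{ij}$ in a difference form, which simplifies to
this ratio. If the denominator vanishes, then so does the numerator, and we set
$\hat\rho_{ij}=0$. By the Cauchy--Schwarz inequality, $|\hat\rho_{ij}|\le1$.
Their MSE estimate is
\begin{align}
\hat\cE_{i,t}=\sum_{j\ne i}\hat\sigma_j^2(1-\hat\rho_{ij}^2),
\label{eq:estimate}
\end{align}
where the $j$th term is computed from $t$ samples of the pair $(i,j)$.

\begin{proposition}[MSE concentration]
\label{prop:conc}
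For every arm $i$, every $t\ge1$ and every $0<\epsilon\le6V$,
\[
\P\left(|\hat\cE_{i,t}-\cE_i|\ge\epsilon\right)
\le 6K\exp\left(-\frac{t\epsilon^2}{1152\,\kappa^2V^2}\right).
\]
\end{proposition}
\begin{proof} Given in Section~\ref{sec:proof-conc}. \end{proof}

Taking $V=K$ and using \eqref{eq:translate}, we recover Proposition~1 of
\citet{boda2019}, which gives the bound $14K\exp(-tl^2\epsilon^2/(cK^5))$ for
$\epsilon\le2K$.

\section{Uniform Sampling}
\label{sec:uniform}
The uniform strategy pulls every pair $\lfloor n/\binom K2\rfloor$ times and
recommends an arm with the smallest estimate \eqref{eq:estimate}.

\begin{theorem}
\label{thm:uniform}
For $n\ge\binom K2$, the uniform strategy satisfies
\[
\P(\hat A_n\ne i^*)\le
6K^2\exp\left(-\frac{n\Delta_{(1)}^2}{4608\,\kappa^2V^2K^2}\right).
\]
\end{theorem}
\begin{proof} Given in Section~\ref{sec:proof-upper}. \end{proof}

By \eqref{eq:translate}, this implies Theorem~1 of \citet{boda2019}, with $K^4$
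in place of $K^7$ in the exponent.

\section{Successive Rejects}
\label{sec:sr}
Figure~\ref{fig:sr} describes an elimination algorithm with a general schedule.
A pair is sampled for as long as at least one of its arms is active, so all the
terms in the estimate of an active arm use the same number of samples.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Input:} integers $K>m_1>\cdots>m_L=1$ and $0=n_0<n_1\le\cdots\le n_L$.
All arms start active.

\smallskip
\textbf{Phase $k=1,\ldots,L$:}
\begin{enumerate}
\item Draw $n_k-n_{k-1}$ new samples of every pair that contains an active arm.
\item Keep the $m_k$ active arms with the smallest estimates $\hat\cE_{i,n_k}$,
breaking ties arbitrarily, and reject the others.
\end{enumerate}
\textbf{Output:} the remaining arm.
\end{minipage}}
\caption{Elimination with pairwise samples.}
\label{fig:sr}
\end{figure}

The SR algorithm of \citet{boda2019} uses the sample counts
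\[
n_k=\left\lceil\frac{n-\binom K2}{C(K)(K+1-k)}\right\rceil,
\qquad\text{where}\qquad
C(K)=\frac{K-1}{2}+\sum_{j=1}^{K-2}\frac{j}{K-j}.
\]
Their budget calculation rejects one arm in every phase, while their pseudocode
rejects two arms in the first phase. We cover both versions, stopping when one
arm remains:
\[
\text{(a)}\quad L=K-1,\ \ m_k=K-k;
\qquad\qquad
\text{(b)}\quad L=K-2,\ \ m_k=K-1-k.
\]
The main result is stated in terms of the hardness measure
$H_2=\max_i i/\Delta_{(i)}^2$.

\begin{theorem}
\label{thm:sr}
For $n>\binom K2$, either version of SR makes at most $n$ pulls and satisfies
\[
\P(\hat A_n\ne i^*)\le
6K^3\exp\left(-\frac{1}{6912\,\kappa^2V^2}\,
\frac{n-\binom K2}{C(K)H_2}\right).
\]
\end{theorem}
\begin{proof} Given in Section~\ref{sec:proof-upper}. \end{proof}

Under \eqref{eq:translate}, we have $1/(\kappa V)^2\ge l^2/K^2\ge l^2/K^5$.
Hence Theorem~\ref{thm:sr} implies \eqref{eq:original} with $c=6912$, the latter
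bound being trivial when $n\le\binom K2$. If $\kappa=1$, the factor $l^2$ can be
dropped as well.

\section{Lower Bound}
\label{sec:lb}
The instance of \citet{boda2019}, which we call problem $1$, has zero-mean
Gaussian arms with
\[
\sigma_i^2=1,\qquad \rho_{ij}=\rho^{\min(i,j)}\quad(i\ne j),
\qquad\text{where}\qquad \rho^2\le1-\frac1{\sqrt{K-2}}.
\]
Only the bivariate distributions enter the sampling protocol and our
proof.\footnote{This matters because the full matrix $\Sigma$ with these entries
need not be positive semi-definite. For $K=6$, $\rho=1/\sqrt2$ and
$x=(-4\rho,0,1,1,1,1)^T$, we have $x^T\Sigma x=7/(2\sqrt2)-3<0$. Each pair still
has a well-defined Gaussian distribution, and Theorem~\ref{thm:lb} holds for the
whole stated range of $\rho$, in particular whenever $\Sigma$ is a covariance
matrix.}
For $i<K$, we have $\cE_{i+1}-\cE_i=(K-i-1)\rho^{2i}(1-\rho^2)\ge0$. Thus arm $1$
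is optimal, and $\Delta_2$ is the smallest of the other gaps. Writing
$H_{lb}=\sum_{i\ne1}1/\Delta_i$, with $1/H_{lb}=0$ if $\rho=0$, we obtain
\begin{align}
\Delta_2=(K-2)\rho^2(1-\rho^2)
\qquad\text{and}\qquad \Delta_2\le K/H_{lb}. \label{eq:gap}
\end{align}

\subsubsection*{Problem transformations}
Problem $m$ is obtained by exchanging the labels of arms $1$ and $m$, which
makes arm $m$ optimal. For a given strategy, let $\P_m$ be the joint law of its
choices, observations and recommendation in problem $m$. The inequality in
\eqref{eq:gap} is the reason that we need only $m=1,2$.

\subsubsection*{Main result}
\begin{theorem}
\label{thm:lb}
Every strategy with a budget of $n$ rounds satisfies
\[
\max_{m\in\{1,2\}}\P_m(\hat A_n\ne m)\ \ge\ \frac14e^{-3n\Delta_2}
\ \ge\ \frac14\exp\left(-\frac{3nK}{H_{lb}}\right).
\]
\end{theorem}
\begin{proof} Given in Section~\ref{sec:proof-lb}. \end{proof}

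This implies Theorem~3 of \citet{boda2019}, which bounds the maximum over all $m$
from below by $\frac16\exp\big(-6nK/H_{lb}-\binom K2n\tilde\epsilon_n\big)$, for
a certain positive remainder $\tilde\epsilon_n$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:conc}}
\label{sec:proof-conc}
We start with the standard Chernoff bound for products. The Gaussian integration
in its proof is a textbook device (cf.\ Chapter~2 of \citealp{wainwright2019}).

\begin{lemma}[Averages of products]
\label{lem:product}
Let $Z$ and $Z'$ be $\sqrt\kappa$-sub-Gaussian, where $\kappa\ge1$. They may be
dependent or equal. For $0<\delta\le1$, the average of $t$ i.i.d.\ copies of
$ZZ'$ satisfies
\[
\P\left(\left|\overline{ZZ'}-\E ZZ'\right|\ge\delta\right)
\le2\exp\left(-\frac{t\delta^2}{32\kappa^2}\right).
\]
\end{lemma}
\begin{proof}
If $G$ is an independent standard Gaussian, then
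\[
\E e^{Z^2/(4\kappa)}=\E e^{GZ/\sqrt{2\kappa}}\le\E e^{G^2/4}=\sqrt2,
\]
and the same holds for $Z'$. Put $W=ZZ'/(4\kappa)$. Since
$|ZZ'|\le(Z^2+Z'^2)/2$, convexity gives $\E e^{|W|}\le\sqrt2<3/2$. For
$|\lambda|\le1$, the exponential series now yields
\[
\E e^{\lambda W}\le1+\lambda\E W+\lambda^2\,\E\big(e^{|W|}-1\big)
\le e^{\lambda\E W+\lambda^2/2}.
\]
For $0<x\le1$, Markov's inequality with $\lambda=\pm x$ gives
$\P(|\overline W-\E W|\ge x)\le2e^{-tx^2/2}$. Take $x=\delta/(4\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $\delta=\epsilon/(6V)\le1$. For $j\ne i$, write $\rho=\rho_{ij}$ and
$\hat\rho=\hat\rho_{ij}$, and use the samples of the pair $(i,j)$ to form
\[
u=\frac{\overline{X_i^2}}{\sigma_i^2},\qquad
v=\frac{\overline{X_j^2}}{\sigma_j^2},\qquad
w=\frac{\overline{X_iX_j}}{\sigma_i\sigma_j}.
\]
Lemma~\ref{lem:product} applies to each of these $3(K-1)$ averages. Hence,
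outside an event of probability at most $6K\exp(-t\delta^2/(32\kappa^2))$, which
is the claimed bound, we have for every $j\ne i$
\[
|u-1|<\delta,\qquad|v-1|<\delta,\qquad|w-\rho|<\delta.
\]
In particular, $v\le2$ and $|w+\rho|\le3$. Since $w^2=uv\hat\rho^2$, identity
\eqref{eq:identity} holds, and $\hat\rho^2\le1$ gives
\[
\left|v(1-\hat\rho^2)-(1-\rho^2)\right|
\le|v-1|+3|w-\rho|+2|u-1|<6\delta.
\]
Multiplying by $\sigma_j^2$ and summing over $j\ne i$, we obtain
$|\hat\cE_{i,t}-\cE_i|<6\delta V=\epsilon$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:uniform} and~\ref{thm:sr}}
\label{sec:proof-upper}
\begin{lemma}[Elimination]
\label{lem:elim}
For any schedule, the algorithm in Figure~\ref{fig:sr} satisfies
\[
\P(\hat A_n\ne i^*)\le6K^2\sum_{k=1}^L
\exp\left(-\frac{n_k\Delta_{(m_k+1)}^2}{4608\,\kappa^2V^2}\right).
\]
\end{lemma}
\begin{proof}
Draw an i.i.d.\ sequence for each pair in advance, and let successive pulls of
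the pair reveal successive terms. Then $\hat\cE_{i,n_k}$ is defined for all $i$
and $k$, and it is the value used by the algorithm whenever arm $i$ is active in
phase $k$. By Proposition~\ref{prop:conc} and a union bound, the event
\[
|\hat\cE_{i,n_k}-\cE_i|<\tfrac12\Delta_{(m_k+1)}
\qquad\text{for all $i$ and $k$}
\]
fails with at most the stated probability. Suppose that it holds and that $i^*$
is rejected in phase $k$. The $m_k$ arms kept in that phase are all suboptimal,
so one of them, say $i$, has $\Delta_i\ge\Delta_{(m_k+1)}$. But then
$\hat\cE_{i,n_k}>\hat\cE_{i^*,n_k}$, which contradicts the rule for keeping arms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Apply Lemma~\ref{lem:elim} with $L=1$, $m_1=1$ and
$n_1=\lfloor n/\binom K2\rfloor\ge n/K^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sr}]
Let $N=n-\binom K2$. In both versions, $s=m_k+1\ge2$ satisfies
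$K+1-k\le s+1\le3s/2$, so
\[
n_k\Delta_{(s)}^2\ge\frac{2N}{3C(K)}\cdot\frac{\Delta_{(s)}^2}{s}
\ge\frac{2N}{3C(K)H_2}.
\]
The error bound follows from Lemma~\ref{lem:elim} and $L\le K$.

To check the budget, list the arms in order of rejection, with the recommended
arm last. In either version, each of the $r-1$ pairs formed by the $r$th arm and
an earlier arm is pulled at most $n_{\min(r,K-1)}$ times. Rounding up costs at
most one pull per pair, so the total is at most
\[
\binom K2+\frac{N}{C(K)}
\left(\sum_{r=2}^{K-1}\frac{r-1}{K+1-r}+\frac{K-1}{2}\right)
=\binom K2+N=n. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}
\label{sec:proof-lb}
We use the Bretagnolle--Huber inequality \citep[Theorem~14.2]{lattimore2020}: for
probability measures $P,Q$ on a common space and any event $A$,
\begin{align}
P(A)+Q(A^c)\ge\tfrac12\exp\big(-\KL(P\,\|\,Q)\big). \label{eq:bh}
\end{align}

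\begin{proof}
The divergence between zero-mean, unit-variance bivariate Gaussians with
correlations $a$ and $b$ is
\[
D(a,b)=\frac{b(b-a)}{1-b^2}+\frac12\log\frac{1-b^2}{1-a^2}.
\]
Problems $1$ and $2$ differ only on the pairs $(1,j)$ and $(2,j)$ with $j\ge3$,
where the correlations $\rho$ and $\rho^2$ are exchanged. Adding the two
divergences cancels the logarithms:
\[
D(\rho,\rho^2)+D(\rho^2,\rho)
=\frac{\rho^2}{1-\rho^2}\,(1-\rho)\left(1-\frac{\rho}{1+\rho^2}\right)
\le\frac{3\rho^2}{1-\rho^2}\le3\Delta_2.
\]
The first inequality holds because the last two factors lie in $[0,2]$ and
$[0,3/2]$. The second follows from \eqref{eq:gap} and the assumption
$(K-2)(1-\rho^2)^2\ge1$.

Divergences are nonnegative, so a pull of any pair contributes a divergence of
at most $3\Delta_2$. Given the past, the strategy acts in the same way in both
problems. The chain rule for relative entropy therefore gives
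$\KL(\P_1\,\|\,\P_2)\le3n\Delta_2$. Applying \eqref{eq:bh} with
$A=\{\hat A_n\ne1\}$, and noting that $A^c\subseteq\{\hat A_n\ne2\}$, we obtain
\[
\P_1(\hat A_n\ne1)+\P_2(\hat A_n\ne2)\ge\tfrac12e^{-3n\Delta_2}.
\]
This proves the first inequality of the theorem, and \eqref{eq:gap} gives the
second.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}
The SR guarantee for correlated bandits follows from identity
\eqref{eq:identity}, one Chernoff bound and the usual elimination argument. It
requires neither the concentration of sample correlations nor Gaussian regression
theory, and the accompanying lower bound needs only two instances. The upper
bound involves squared gaps, while the lower bound involves their first powers.
We have not addressed this difference, which was raised by \citet{boda2019}, and
we do not claim that the factor $K^2$ is optimal.

\begin{thebibliography}{10}

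\bibitem[Audibert et~al.(2010)]{audibert2010}
J.-Y. Audibert, S.~Bubeck, and R.~Munos.
Best arm identification in multi-armed bandits.
In \emph{Conference on Learning Theory}, 2010.

\bibitem[Boda and Prashanth(2019)]{boda2019}
V.~P. Boda and Prashanth L.~A.
Correlated bandits or: How to minimize mean-squared error online.
In \emph{International Conference on Machine Learning}, PMLR 97:686--694, 2019.
Statement numbers refer to arXiv:1902.02953.

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
S.~Bubeck, T.~Wang, and N.~Viswanathan.
Multiple identifications in multi-armed bandits.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Carpentier and Locatelli(2016)]{carpentier2016}
A.~Carpentier and A.~Locatelli.
Tight (lower) bounds for the fixed budget best arm identification bandit problem.
In \emph{Conference on Learning Theory}, 2016.

\bibitem[Ghosh et~al.(2022)]{ghosh2022}
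A.~Ghosh, Prashanth L.~A., D.~Sen, and A.~Gopalan.
Minimum mean-squared error estimation with bandit feedback.
arXiv:2203.16810, revised version; first posted in 2022.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Ravikumar et~al.(2011)]{ravikumar2011}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu.
High-dimensional covariance estimation by minimizing $\ell_1$-penalized
log-determinant divergence.
\emph{Electronic Journal of Statistics}, 5:935--980, 2011.

\bibitem[Shahrampour et~al.(2017)]{shahrampour2017}
S.~Shahrampour, M.~Noshad, and V.~Tarokh.
On sequential elimination algorithms for best-arm identification in multi-armed
bandits. \emph{IEEE Transactions on Signal Processing}, 2017. arXiv:1609.02606.

\bibitem[Tran-Thanh and Yu(2014)]{tranthanh2014}
L.~Tran-Thanh and J.~Y. Yu.
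Functional bandits. arXiv:1405.2432, 2014.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
Cambridge University Press, 2019.

\end{thebibliography}
\end{document}
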